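# LEARNING THE UPDATE LOSS IN ONLINE CONFORMAL INFERENCE: MINIMAX REGRET EXPONENTS AND A CONVEXITY DICHOTOMY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online conformal methods move a threshold by gradient steps on an update loss, and a growing literature proposes replacements for the quantile loss in this role. We ask whether this loss must be chosen in advance. Can one procedure match, in quantile loss, the gradient method whose *loss function and learning rate are best in hindsight*? For bounded scores and convex update losses with bounded steps, we determine the minimax regret over $T$ rounds up to a factor $\sqrt{\log T}$. If the scaled gradient is 1-Lipschitz, the rate on arbitrary sequences is $T^{1/2}$ for scalar thresholds and $T^{2/3}$ for thresholds linear in bounded Hilbert-space features. If it may also have a fixed number of jumps, and the scores have conditional densities at most $C\in[100,T]$, the rates are $C^{1/4}T^{3/4}$ and $C^{1/5}T^{4/5}$. Our procedures have coverage error at most $5/\sqrt T$ on every sequence, but they are not polynomial-time. We also prove a dichotomy for a fixed unimodal, piecewise smooth loss with non-flat tails. Small learning rates can be tuned with sublinear regret, for all coverage levels, score ranges and density bounds, if and only if the loss is convex between its kinks.

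## 1 INTRODUCTION

Online conformal inference (OCI) constructs prediction sets for data whose distribution changes over time. Since Gibbs & Candès (2021), the standard construction has run online gradient descent on the quantile loss. Its gradient records only whether the last label was covered. To use the size of the error as well, Wu et al. (2025) add a smooth correction to the gradient. Anonymous (2026), the starting point of this paper, designs a hybrid quantile loss ($\varepsilon$-HQ) with an insensitive zone and a bounded non-convex component, and adds momentum.

Behind these proposals is the question of which loss should drive the update. The answer depends on the stream, so we try to learn it from the stream. Our benchmark runs gradient descent separately with every loss in a nonparametric class, evaluates all runs by the same proper score, and keeps the best.

This benchmark presents three obstacles. (1) *Long memory*: the updates need not contract, so a small change in the loss can accumulate over the whole horizon. (2) *Kinks*: arbitrarily close thresholds can receive different gradients. (3) *Expansion*: a non-convex loss can separate nearby runs exponentially fast. We quantify the cost of each. Throughout, scores and steps are bounded and the horizon is known.

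**Table 1:** Minimax regret against the best convex update loss, up to $\sqrt{\log T}$. The scaled gradient is 1-Lipschitz between kinks.

| Update losses | Scores in $[-1,1]$ | Scalar threshold | Hilbert-space features |
|---|---|---|---|
| No kinks | arbitrary | $T^{1/2}$ | $T^{2/3}$ |
| At most $k$ kinks, fixed $k\ge1$ | density $\le C$, $100\le C\le T$ | $C^{1/4}T^{3/4}$ | $C^{1/5}T^{4/5}$ |
| At most $k$ kinks, fixed $k\ge1$ | arbitrary | $T$ | $T$ |

The contributions are the following.

- We construct procedures that attain the rates in Table 1 and keep a deterministic coverage guarantee. For scalar thresholds, competing with all smooth convex losses costs only a factor $\sqrt{\log T}$ more than competing with two of them.
- We prove matching lower bounds for every procedure, with or without a coverage requirement.
- For a fixed regular loss (Section 5.3), we show that convexity between kinks decides whether small learning rates can be tuned for all coverage levels, score ranges and density bounds. Plain gradient descent on the $\varepsilon$-HQ loss falls on the negative side.

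Section 2 gives the setting and earlier work. Section 3 studies the loss classes, Section 4 describes the procedure, and Section 5 states the guarantees. Proofs are in the appendices.

## 2 BACKGROUND

### 2.1 Problem Setup

Let $\mathbb B$ be the closed unit ball of a separable Hilbert space and $\Pi$ the projection onto it. At round $t\le T$, a procedure sees a feature $x_t\in\mathbb B$ and chooses a threshold $p_t\in\mathbb R$. It then sees the nonconformity score $s_t\in[-1,1]$. The label is covered if $s_t\le p_t$. In the *scalar setting*, the space is $\mathbb R$ and $x_t\equiv1$. In the *feature setting*, the space is $\ell^2$ and the features are arbitrary.

For a miscoverage level $\alpha\in(0,1)$, we evaluate thresholds by the quantile loss
$$\ell(z)=\max\{(1-\alpha)z,\,-\alpha z\}.$$
This criterion is equivalent to the interval score. Indeed, an interval of half-width $p$ facing an absolute residual $s$ has interval score $\frac2\alpha\ell(s-p)+2s$.

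Some results use the density condition of Anonymous (2026, Assumption 5.2).

**Assumption 2.1 (Bounded Conditional Density).** Given the past and $x_t$, the score $s_t$ has a density bounded by $C$.

### 2.2 Online Conformal Inference

Zaffran et al. (2022) and Gibbs & Candès (2024) aggregate finitely many learning rates for the quantile loss. Liu et al. (2026) remove the learning rate using portfolio algorithms. Areces et al. (2025) study thresholds that are linear in features. Liang et al. (2026) obtain minimax conditional coverage for independent drifting data. Anonymous (2026) bounds dynamic regret measured in the update loss itself, which does not compare one update loss with another. We know of no earlier guarantee against a nonparametric class of update losses.

### 2.3 Related Learning Problems

The closest framework is the regret against strategies of Han et al. (2013). They bound it by sequential covering numbers, and they suggest competing with gradient methods indexed by step sizes as further work. Lin et al. (2023) tune finitely many policy parameters under exponential contraction. Lillo et al. (2026) learn gains in score-driven filters and note that counterfactual filter runs require a separate analysis. Feng et al. (2024) learn a convex loss for linear regression from i.i.d. data.

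Bounded densities are an established remedy for discontinuous dependence on finitely many parameters (Gupta & Roughgarden, 2017; Cohen-Addad & Kanade, 2017; Block et al., 2023). Here the parameter is a function, and its effect is carried through a state that need not forget.

## 3 CONVEX UPDATE LOSSES

### 3.1 Definition

A loss $L$ and a learning rate $\eta$ affect gradient descent only through the *feedback map* $\psi=\eta L'$. The associated *tracker* is
$$w_1=0,\qquad q_t^\psi=\langle w_t,x_t\rangle,\qquad w_{t+1}=\Pi\big(w_t+\psi(s_t-q_t^\psi)\,x_t\big).\tag{1}$$
The regret against a class $\Psi$ of feedback maps is
$$\mathrm{Reg}_T(\Psi)=\sum_{t=1}^T\ell(s_t-p_t)-\inf_{\psi\in\Psi}\sum_{t=1}^T\ell(s_t-q_t^\psi).$$

**Definition 3.1.** The class $\Psi_k$ consists of the nondecreasing maps $\psi:[-2,2]\to[-2,2]$ that are 1-Lipschitz on each interval left after deleting at most $k$ points.

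The quantile loss with any $\eta\le2$ gives a member of $\Psi_1$. An insensitive quantile loss plus a smooth convex correction gives a member of $\Psi_2$, provided the step respects the two bounds in the definition.

In the scalar setting, $\Psi_0$ also contains the *implicit* update
$$q_{t+1}=\arg\min_{|q|\le1}\Big\{L(s_t-q)+\frac{(q-q_t)^2}{2\eta}\Big\}$$
for every convex $L$ minimized at zero and every $\eta>0$. This update is (1) with $\psi(z)=z-\mathrm{prox}_{\eta L}(z)$.

### 3.2 Mathematical Properties

A uniform error $h$ in $\psi$ can move a tracker by $hT$. An error in the *argument* of $\psi$ is much less harmful.

**Lemma 3.2 (Stability).** *Let $\varphi$ be nondecreasing and 1-Lipschitz, let $\|x\|\le1$, and put $F(w,s)=\Pi(w+\varphi(s-\langle w,x\rangle)x)$. Then*
$$\|F(w,s)-F(w',s')\|^2\le\|w-w'\|^2+(s-s')^2 .$$
*In the scalar setting, $|F(w,s)-F(w',s')|\le\max\{|w-w'|,|s-s'|\}$.*

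The scalar inequality is an instance of the principle of Crandall & Tartar (1980). To handle kinks, we let an approximating run split when it cannot tell on which side of a kink the true residual lies.

**Definition 3.3 (Branching Cover).** An $(r,N,b)$-cover of $\Psi$ is a rule that grows a forest online from at most $N$ roots. After seeing $x_t$, each current node $v$ predicts $f_t(v)\in[-1,1]$. After seeing $s_t$, it is replaced by a finite number $n_t(v)\ge1$ of children. We require two properties.

1. For every sequence and every $\psi\in\Psi$, some path $(v_t)$ satisfies $|f_t(v_t)-q_t^\psi|\le r$ for all $t\le T$.
2. Under Assumption 2.1, the conditional mean of $n_t(v)-1$ given the past and $x_t$ is at most $b$.

**Theorem 3.4 (Cover Sizes).** *For $2/T\le r\le1$, the class $\Psi_k$ has an $(r,N,8kCr)$-cover with*
$$\log N=O_k\big(r^{-1}\log T\big)\ \text{ (scalar)},\qquad \log N=O_k\big((T/r^2)^{1/3}\log T\big)\ \text{ (features)}.$$
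*For $k=0$ the cover never branches, on any sequence.*

Both results are proved in Appendix A.

## 4 LOSS-ADAPTIVE ONLINE CONFORMAL INFERENCE

The procedure first aggregates covers into a prediction $\mu_t$, and then adds an offset that enforces coverage. Both stages use
$$g_t=\alpha-\mathbf 1\{s_t>p_t\},$$
which is a subgradient of $p\mapsto\ell(s_t-p)$ at the deployed threshold.

### 4.1 Aggregation Mechanism

Consider a forest with at most $N$ roots, branching bound $b$, and predictions $f_t(v)\in[-D,D]$. Put $K=1+\log N+3bT$ and $\beta=\min\{1,\sqrt{K/T}\}$. Each root starts with weight one. *Every* child of $v$ receives the weight of $v$ multiplied by $\exp(-\beta g_tf_t(v)/D)$. The aggregate $\bar f_t$ is the weighted mean of the current predictions.

**Lemma 4.1.** *We have $\mathbb E\max_{(v_t)}\sum_tg_t(\bar f_t-f_t(v_t))\le2D\sqrt{KT}$, where the maximum is over paths. If the forest never branches, the bound holds on every sequence.*

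### 4.2 Choice of Scales

**Losses with kinks.** A finer cover has more roots but branches less often. To balance these effects, set
$$K_*=(CT)^{1/2}\ \text{ (scalar)},\qquad K_*=(C^2T^3)^{1/5}\ \text{ (features)}.\tag{2}$$
Let $\mu_t$ be the aggregate, with $D=1$, of the cover of radius $r=2K_*/(CT)$.

**Smooth losses.** We use chaining (Cesa-Bianchi & Lugosi, 1999) in the linearized form of Gaillard & Gerchinovitz (2015). Take covers of radii $r_i=2^{-i}$ for $1\le i\le\lceil\frac12\log_2T\rceil$. At level zero take the constant prediction $0$.

At level $i$, each pair of roots from levels $i$ and $i-1$ predicts the difference of their current predictions, clipped to $[-3r_i,3r_i]$. Aggregate these pairs with $D=3r_i$. Let $\mu_t$ be the sum of the aggregates over all levels.

In both cases $|\mu_t|\le3$.

### 4.3 Threshold Update

As in conformal PID control (Angelopoulos et al., 2023), we add an integrator:
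$$p_t=\mu_t+u_t,\qquad u_1=0,\qquad u_{t+1}=u_t-g_t/\sqrt T.\tag{3}$$
The procedure is deterministic. It uses $T$ and, for losses with kinks, $k$ and $C$.

## 5 THEORETICAL ANALYSIS

### 5.1 Minimax Regret Analysis

**Theorem 5.1 (Upper Bounds).** *Let $T\ge16$. The procedure of Section 4 satisfies the following.*

1. *On every sequence, $\mathrm{Reg}_T(\Psi_0)$ is $O(\sqrt{T\log T})$ in the scalar setting and $O(T^{2/3}\sqrt{\log T})$ in the feature setting.*
2. *Under Assumption 2.1 with $1\le C\le T$, $\mathbb E\,\mathrm{Reg}_T(\Psi_k)$ is $O_k(C^{1/4}T^{3/4}\sqrt{\log T})$ in the scalar setting and $O_k(C^{1/5}T^{4/5}\sqrt{\log T})$ in the feature setting.*

Part 2 also holds, with enlarged covers, when the benchmark includes the sign momentum of Anonymous (2026, Section 4.3). Such a comparator deploys $q_t^\psi+\eta'\nu_t$, clipped to $[-1,1]$, where $\nu_t$ averages the last $W$ values of $\operatorname{sgn}\psi(s_i-q_i^\psi)$. Both $W\le T$ and $\eta'\in[0,2]$ may be chosen in hindsight.

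**Theorem 5.2 (Lower Bounds).** *For each $\alpha\in(0,1)$ there are $c,T_0>0$ such that the following hold for $T\ge T_0$ and every procedure, possibly randomized.*

1. *On some sequence, $\mathbb E\,\mathrm{Reg}_T(\Psi_0)\ge cT^{1/2}$ in the scalar setting. In the feature setting the bound is $cT^{2/3}$, already with one-dimensional features.*
2. *For $100\le C\le T$, some process satisfying Assumption 2.1 gives $\mathbb E\,\mathrm{Reg}_T(\Psi_1)\ge cC^{1/4}T^{3/4}$ in the scalar setting. In the feature setting the bound is $cC^{1/5}T^{4/5}$, with features of dimension at most $T$.*

Taking $C=T$ gives the last row of Table 1. The proof stores many bits in small variations of $\psi$ and amplifies one bit at a time into a constant difference between thresholds. Features amplify gradually, and a kink amplifies in one step. The exponent $4/5$ comes from using the two mechanisms in succession.

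### 5.2 Coverage Validity Analysis

**Theorem 5.3 (Coverage).** *On every sequence with scores in $[-1,1]$, whether or not Assumption 2.1 holds, the procedure satisfies*
$$\Big|\frac1T\sum_{t=1}^T\mathbf 1\{s_t\le p_t\}-(1-\alpha)\Big|\le\frac5{\sqrt T}.$$

### 5.3 The Convexity Dichotomy

We now fix one loss and tune only its learning rate. In this subsection the setting is scalar, scores lie in $[-R,R]$, and $\Pi$ projects onto $[-R,R]$.

Call $\psi=L'$ *regular* if it satisfies three conditions:

- It is $C^1$ with bounded derivative outside finitely many break points.
- $z\psi(z)\ge0$ for all $z$.
- $\psi(z)\ne0$ for all large $|z|$.

For an interval $I$, write $I\psi=\{\eta\psi:\eta\in I\}$.

**Theorem 5.4 (Dichotomy).** *For every regular $\psi$ there is $\eta_0>0$ such that the following hold for each nondegenerate interval $I\subset(0,\eta_0]$.*

1. *Suppose $\psi'\ge0$ outside the break points. For all $\alpha,R,C$, some procedure has $\mathbb E\,\mathrm{Reg}_T(I\psi)=O_{\psi,R,C}(\sqrt{T\log T})$ under Assumption 2.1, and has coverage error at most $5/\sqrt T$ on every sequence.*
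2. *Otherwise, there are $\alpha,R,C$ and $c>0$ such that, for all large $T$, some process satisfying Assumption 2.1 forces $\mathbb E\,\mathrm{Reg}_T(I\psi)\ge cT$ for every procedure.*

**Corollary 5.5 (Hybrid Quantile Loss).** *Let $\psi$ be the gradient of an $\varepsilon$-HQ loss with level $\alpha$ and mixing weight $\tau<1$. The conclusion of Theorem 5.4(2) holds at that same $\alpha$, for every nondegenerate interval of positive learning rates.*

Thus generalized weak pseudo-convexity, which the $\varepsilon$-HQ loss satisfies, does not suffice. The rate tuned in hindsight can beat even the true conditional quantile given the past by a linear margin.

The corollary concerns update (1) on raw residuals, without the adaptive residual mapping and zone tuning of Anonymous (2026). Its proof uses exponentially fine differences between learning rates. A fixed finite grid of rates is always learnable by Lemma 4.1.

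## 6 CONCLUSION

Within the convex classes $\Psi_k$, the update loss can be learned online at the rates in Table 1 while coverage is maintained. For regular losses that are not convex between kinks, even the best learning rate can be unattainable. Three questions remain open: whether polynomial-time procedures attain these rates, what the exact logarithmic factors are, and what the rate is for losses with kinks in a fixed feature dimension.

## REFERENCES

A. Angelopoulos, E. Candès, and R. Tibshirani. Conformal PID control for time series prediction. *NeurIPS*, 2023.

Anonymous. Dual-calibrated online conformal inference with hybrid quantile loss. Submission to ICLR 2027, 2026.

F. Areces, C. Mohri, T. Hashimoto, and J. Duchi. Online conformal prediction via online optimization. *ICML*, 2025.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

A. Block, A. Rakhlin, and M. Simchowitz. Oracle-efficient smoothed online learning for piecewise continuous decision making. arXiv:2302.05430, 2023.

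N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 1999.

V. Cohen-Addad and V. Kanade. Online optimization of smoothed piecewise constant functions. *AISTATS*, 2017.

M. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 1980.

O. Feng, Y.-C. Kao, M. Xu, and R. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *NeurIPS*, 2021.

I. Gibbs and E. Candès. Conformal inference for online prediction with arbitrary distribution shifts. *JMLR*, 2024.

R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

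W. Han, A. Rakhlin, and K. Sridharan. Competing with strategies. arXiv:1302.2672, 2013.

J. Liang, Z. Ren, and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537, 2026.

F. Lillo, G. Livieri, and G. Palmari. Online learning of scale parameters in score-driven filters. arXiv:2608.09218, 2026.

Y. Lin, J. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. *NeurIPS*, 2023.

T. Liu, E. Dobriban, and F. Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.

G. Nair and R. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 2004.

J. Wu, D. Hu, Y. Bao, S.-T. Xia, and C. Zou. Error-quantified conformal inference for time series. *ICLR*, 2025.

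M. Zaffran, O. Féron, Y. Goude, J. Josse, and A. Dieuleveut. Adaptive conformal predictions for time series. *ICML*, 2022.

## A PROOFS FOR SECTION 3

### A.1 Proof of Lemma 3.2

Put $\Delta=w-w'$, $a=\langle\Delta,x\rangle$ and $e=s-s'$. The two values of $\varphi$ differ by $\lambda(e-a)$ for some $\lambda\in[0,1]$. Since $\lambda^2\|x\|^2\le\lambda$,
$$\|\Delta+\lambda(e-a)x\|^2\le\|\Delta\|^2+2\lambda a(e-a)+\lambda(e-a)^2=\|\Delta\|^2+\lambda(e^2-a^2).$$
In the scalar setting, the difference before projection is $(1-\lambda)a+\lambda e$. Projection is nonexpansive, which gives both claims. ∎

### A.2 Proof of Theorem 3.4

Set $\delta=1/(4T^2)$. Let $h=r/2$ in the scalar setting and $h=(r^2/T)^{1/3}$ in the feature setting. In both cases $1/T\le h\le1$.

**Step 1: Sketches.** Give $\psi\in\Psi_k$ exactly $k$ break points $b_1<\dots<b_k$, adding some if necessary. The index
$$j(z)=\sum_{i=1}^k\big(1+\operatorname{sgn}(z-b_i)\big)\in\{0,\dots,2k\}$$
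divides $[-2,2]$ into pieces, with each break point forming its own piece. Extend $\psi$ from piece $j$ to a nondecreasing 1-Lipschitz map $\varphi_j:\mathbb R\to[-2,2]$.

The *sketch* of $\psi$ records the break points and the values of each $\varphi_j$ on $h\mathbb Z\cap[-3,2]$, all rounded to $\delta\mathbb Z$. There are $\exp(O_k(h^{-1}\log T))$ sketches. Write $\hat b_i$ for the rounded break points and $\hat\varphi_j(z)$ for the rounded value of $\varphi_j(h\lfloor z/h\rfloor)$.

**Step 2: Branching.** A node carries a sketch and a state $\hat w\in\mathbb B$, which is zero at the roots. It predicts $\hat q=\langle\hat w,x_t\rangle$. After seeing $s_t$, it computes
$$\hat z=s_t-\hat q,\qquad \mathcal A=\{i:|\hat z-\hat b_i|\le2r\},\qquad j_0=\sum_{i\notin\mathcal A}\big(1+\operatorname{sgn}(\hat z-\hat b_i)\big).$$
It has one child with state $\Pi(\hat w+\hat\varphi_j(\hat z)x_t)$ for each $j\in\{j_0,\dots,j_0+2|\mathcal A|\}$. Hence $n_t(v)-1=2|\mathcal A|$, whose conditional mean is at most $8kCr$.

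Suppose the node carries the sketch of $\psi$ and $|\hat q-q_t^\psi|\le r$. Let $z=s_t-q_t^\psi$. For $i\notin\mathcal A$, the signs of $z-b_i$ and $\hat z-\hat b_i$ agree. So one child uses the true index $j(z)$, and we follow that child. Its state is within $\delta$ of an exact $\varphi_{j(z)}$-step taken with a score within $h$ of $s_t$.

**Step 3: The scalar setting.** Along this path, Lemma 3.2 gives
$$|w_{t+1}-\hat w_{t+1}|\le\max\{|w_t-\hat w_t|,h\}+\delta .$$
By induction, the error never exceeds $h+T\delta\le r$.

**Step 4: The feature setting.** We let the roots guess a short list of corrections, as in Ben-David et al. (2009). Each root carries a sketch and a list of at most $2/h$ pairs $(t,\pm)$. Before predicting at round $t$, a node applies $\hat w\leftarrow\Pi(\hat w\pm rx_t)$ for each listed pair with that time. There are at most $(2T+1)^{2/h}$ lists, so $\log N$ has the stated order.

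It remains to find a list that works for $\psi$. Follow the path of Step 2. Before each prediction, as long as $a=\langle w_t-\hat w,x_t\rangle$ satisfies $|a|>r$, apply the correction with the sign of $a$. Each correction lowers $\|w_t-\hat w\|^2$ by at least $2r|a|-r^2\ge r^2$.

By Lemma 3.2, and because distances in $\mathbb B$ are at most $2$, each update raises this squared distance by at most $h^2+4\delta\le2h^2$. It starts at zero, so the number of corrections is at most $2Th^2/r^2=2/h$. ∎

## B PROOFS OF THE UPPER BOUNDS AND COVERAGE

### B.1 Proof of Lemma 4.1

If $K>T$, the trivial bound $2DT$ suffices. Otherwise, let $W_t$ be the total weight and $\pi_t$ the normalized weights. For $|y|\le1$ and $n\ge1$, we have $ne^y\le1+y+y^2+3(n-1)$. Therefore
$$\log\frac{W_{t+1}}{W_t}\le-\frac{\beta g_t\bar f_t}{D}+\beta^2+3\sum_v\pi_t(v)\big(n_t(v)-1\big).$$
Also $W_1\le N$, and $W_{T+1}\ge\exp(-\beta\sum_tg_tf_t(v_t)/D)$ for every path. Hence every path satisfies
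$$\sum_tg_t\big(\bar f_t-f_t(v_t)\big)\le D\beta T+\frac D\beta\Big(\log N+3\sum_t\sum_v\pi_t(v)(n_t(v)-1)\Big).$$
The weights $\pi_t$ are fixed before $s_t$ is seen. The double sum therefore has mean at most $bT$, and it vanishes if there is no branching. Substituting $\beta=\sqrt{K/T}$ finishes the proof. ∎

### B.2 Proof of Theorem 5.1

Squaring the recursion for $u_t$ in (3) and summing gives $\sum_tg_tu_t\le\sqrt T/2$. By convexity of $\ell$,
$$\mathrm{Reg}_T(\Psi)\le\frac{\sqrt T}2+\sup_{\psi\in\Psi}\sum_tg_t(\mu_t-q_t^\psi).\tag{4}$$

**Part 1.** Fix $\psi$ and choose a root that approximates it at each level. Predictions at consecutive levels differ by at most $3r_i$, so clipping does not affect these pairs. Their differences telescope to the finest prediction, which is within $T^{-1/2}$ of $q_t^\psi$.

Let $K_i$ be the value of $K$ at level $i$. Lemma 4.1 bounds the supremum in (4) by $\sqrt T+\sum_i6r_i\sqrt{K_iT}$. By Theorem 3.4, the $i$th summand is $O(\sqrt{r_iT\log T})$ in the scalar setting and $O(r_i^{2/3}T^{2/3}\sqrt{\log T})$ in the feature setting. Both series are geometric.

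**Part 2.** The radius $r=2K_*/(CT)$ lies in $[2/T,1]$. In both settings, Theorem 3.4 gives $\log N=O_k(K_*\log T)$ and $bT=16kK_*$. The expected supremum in (4) is thus at most
$$rT+O_k\big(\sqrt{K_*T\log T}\big).$$
Since $K_*\le T$ and $C\ge1$, we have $rT\le2\sqrt{K_*T}$. Substituting (2) gives the result.

**Momentum.** Add to the break points the at most two points at which $\operatorname{sgn}\psi$ changes. Add to the sketch the sign of $\psi$ on each piece, the integer $W$, and $\eta'$ rounded to $\delta\mathbb Z$. The path followed in Appendix A.2 knows the true piece at each round, so it computes $\nu_t$ exactly. It therefore predicts the deployed threshold within $r+\delta$, and Part 2 applies with $k+2$ in place of $k$. ∎

### B.3 Proof of Theorem 5.3

If $u_t>4$, then $p_t>1$, so the score is covered and $u_t$ decreases. If $u_t<-4$, then $p_t<-1$, so the score is missed and $u_t$ increases. Steps have size at most one, so $|u_t|\le5$ throughout. Hence $|\sum_tg_t|=\sqrt T\,|u_{T+1}|\le5\sqrt T$. ∎

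## C PROOF OF THEOREM 5.2

For readability we multiply scores, states, steps and the projection radius by $100$. Features keep norm at most one. This changes regret by a constant factor and turns the density bound into $C'=C/100\ge1$.

The processes below do not depend on the learner's thresholds. A lower bound on expected regret therefore also gives one on some fixed sequence.

### C.1 A Family of Feedback Maps

Fix integers $m,n\ge1$ and a jump $J\in\{0,1\}$, and put $h=1/(8m)$. For a *code* $\sigma\in\{0,1\}^m$, define $\psi_\sigma$ outside $(6,7)$ by
$$\psi_\sigma(z)=\begin{cases}z+5,&z\le-5,\\0,&-5\le z\le5,\\z-5,&5\le z\le6,\\9/8,&7\le z\le13,\\9/8+J,&z>13.\end{cases}$$

Divide $[6,7]$ into $m$ cells of length $8h$. Across cell $j$, the map rises from $1+(j-1)h$ to $1+jh$. It equals $1+(j-\sigma_j)h$ on the middle part of length $6h$, and it is linear on the two end parts. The middle part of length $4h$ is the *core* of the cell.

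After rescaling, $\psi_\sigma\in\Psi_J$. We write $\psi_0$ for the map of the all-zero code, and $w^\sigma,q^\sigma$ for the state and threshold of code $\sigma$.

### C.2 Generating the Scores

For each $j\le m$, store $n$ independent Bernoulli$(\alpha)$ coins. Let $S_j$ be their sum minus $\alpha n$, and put $\sigma_j^*=\mathbf 1\{S_j>0\}$. Our comparator is the tracker of $\sigma^*$.

Bit $j$ is *open* until its stored coins have been used, and *closed* afterwards. A code is *live* if it agrees with $\sigma^*$ on all closed bits. The *reference* is the live code whose open bits are zero. Its threshold $c_t$ is determined by the past and $x_t$. Every construction below keeps
$$|q_t^\sigma-c_t|\le2\qquad\text{and}\qquad\|w_t^\sigma\|\le5\qquad\text{for all live }\sigma.$$
In particular, all scores are in range and live states are never projected.

Each round uses one Bernoulli$(\alpha)$ coin $B_t$. In an *idle* round, $s_t-c_t$ is uniform on $[2,3]$ if $B_t=1$ and on $[-3,-2]$ if $B_t=0$. No live tracker moves in such a round. We use three instructions.

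- **Push**$(x,I)$, for $I\subset[6,13]$. Show the feature $x$, and idle with fresh coins until a coin equals $1$. In that round draw $s_t-c_t$ uniformly from $I$.
- **Move**$(x)$. This is Push$(x,[9,10])$. It adds $\frac98x$ to every live state.
- **Play**$(j,x)$. Show $x$ and idle for $n$ rounds, using the stored coins of bit $j$. This is called only when all live codes satisfy $q^\sigma=c+\sigma_jd$, for some $d\ge1/8$ determined by the past.

Push and Move take $1/\alpha$ rounds on average. When a construction ends, the remaining rounds are idle with fresh coins, and with $x_t=0$ in the feature setting.

**Lemma C.1.** *Suppose that, with probability at least $1/3$, at least $M$ calls of Play finish by round $T$. Then every procedure has expected regret at least $c_\alpha M\sqrt n$.*

*Proof.* Condition on the learner's randomness, and clip $p_t$ to the score range, which only lowers its loss. Write $q_t^*=q_t^{\sigma^*}$. By construction, $s_t\ge q_t^*$ when $B_t=1$ and $s_t\le q_t^*$ when $B_t=0$. Thus
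$$\ell(s_t-q_t^*)=(B_t-\alpha)(s_t-q_t^*),\qquad \ell(s_t-p_t)\ge(B_t-\alpha)(s_t-p_t).$$
The coin $B_t$ is independent of the past, so
$$\mathbb E\,\mathrm{Reg}_T\ge\sum_{t\le T}\mathbb E\big[(B_t-\alpha)(q_t^*-c_t)\big].$$

A fresh coin is independent of the past and $\sigma^*$ jointly, so its round contributes zero. The stored coins of bit $j$ are independent of the history before Play$(j,\cdot)$ begins. Given that history, each round of the call contributes $d\,\mathbb E[S_j^+]/n$, by exchangeability. Hölder's inequality gives
$$2\,\mathbb E S_j^+=\mathbb E|S_j|\ge\frac{(\mathbb ES_j^2)^{3/2}}{(\mathbb ES_j^4)^{1/2}}\ge c'_\alpha\sqrt n .$$
The expected number of Play rounds up to time $T$ is at least $Mn/3$. ∎

Below, $c_0>0$ is a small constant depending only on $\alpha$, and $T$ is large.

### C.3 Smooth Losses

Take $J=0$.

**Scalar setting.** Use a single bit, with the two maps $0$ and $\psi_0$ in place of the coded family. After Move$(1)$, their thresholds are $0$ and $9/8$. Then call Play with $n=\lfloor T/2\rfloor$. Both maps vanish on $[-5,5]$, so the proof of Lemma C.1 applies and gives regret $\Omega(\sqrt T)$.

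**Feature setting.** Use features in $\mathbb R$, with $m=\lfloor c_0T^{1/3}\rfloor$ and $n=m^2$. Treat the bits in order. When the treatment of bit $j$ starts, all live states are zero. Repeat the following pair $n$ times:
$$\text{Push}\big(1/m,\ \{\text{center of cell }j\}\big),\qquad \text{Move}\big(-\tfrac89(1+jh)/m\big).$$

After $i$ repetitions, $w^\sigma=-\sigma_jih/m$. To see this by induction, note that in the next Push every live residual is within $ih/m^2\le h$ of the center. Its feedback is therefore $1+(j-\sigma_j)h$, and the Move cancels everything except $-\sigma_jh/m$.

At the end, $w^\sigma=-\sigma_j/8$. Call Play$(j,-1)$ and then Move$(\sigma_j^*/9)$, which returns all live states to zero.

The expected total duration is $O_\alpha(m^3)\le T/3$. Markov's inequality and Lemma C.1 give regret $\Omega(m\sqrt n)=\Omega(T^{2/3})$.

### C.4 Losses with One Kink

Take $J=1$. With $K_*$ as in (2), set
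$$m=\lfloor c_0K_*\rfloor,\qquad n=\lceil T/K_*\rceil,\qquad I_*=[13-1/C',\,13].$$
Then $mn\le2c_0T$ and $m\sqrt n=\Omega(\sqrt{K_*T})$, which is the claimed rate. All scores are drawn uniformly from intervals of length at least $1/C'$, so the density bound holds. By Lemma C.1, it suffices to finish $m/2$ calls of Play with probability at least $1/3$.

**Scalar setting.** Repeat the following cycle until $\lceil m/2\rceil$ bits are closed. Each cycle starts with all live thresholds at a common point of $[0,1]$.

1. Call Push$(1,[6,7])$. Now $q^\sigma-c\in[-h,0]$ for all live $\sigma$. If the residual fell in the core of an open cell $j$, then $q^\sigma=c-\sigma_jh$.
2. Call Push$(1,I_*)$. Suppose step 1 hit the core of an open cell $j$, and the present reference residual exceeds $13-h$. Then exactly the live codes with $\sigma_j=1$ cross the kink, so $q^\sigma=c+\sigma_j(1-h)$. In this case call Play$(j,1)$.
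3. Idle with fresh coins until a coin equals $0$. In that round draw $s_t$ uniformly from $[-5,-4]$. All live thresholds lie in $[2,5]$, so they are above the score and all move to $s_t+5\in[0,1]$.

While at least half the bits are open, their cores have total length at least $1/4$. Each cycle thus calls Play with conditional probability at least $\frac14\min\{1,C'h\}$. The expected duration is
$$O_\alpha\big(mn+m^2/C\big)=O_\alpha(c_0T)\le T/3 .$$
Markov's inequality finishes this case.

**Feature setting.** For large $T$ we have $n\le m$ and $16mn\le T$. Let $e_1,\dots,e_{16mn}$ be orthonormal.

*Writing.* For each $i$, call Push$(e_i,[6,7])$. All states are orthogonal to $e_i$ beforehand, so all codes see the same uniform residual $z_i$. Then call Move$(-\frac89\psi_0(z_i)e_i)$. At the end of this phase,
$$w^\sigma=\sum_i\big(\psi_\sigma(z_i)-\psi_0(z_i)\big)e_i,\qquad\|w^\sigma\|\le h\sqrt{16mn}\le\tfrac12 .$$

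Call $j$ *good* if at least $n$ of the $z_i$ lie in the core of cell $j$. This count is binomial with mean $8n$. By Chebyshev's inequality, $j$ fails to be good with probability at most $8/(49n)\le1/6$. So at least $m/2$ cells are good with probability at least $2/3$.

For each good $j$, let $y_j$ be $n^{-1/2}$ times the sum of $n$ of the corresponding $e_i$. These vectors are orthonormal, and
$$\langle w^\sigma,y_j\rangle=-\sigma_j\zeta,\qquad\text{where }\zeta=h\sqrt n\le1/8 .$$

*Reading.* Take the good cells in order. Repeat the pair Push$(y_j,I_*)$, Move$(-y_j)$ until the reference residual in the Push exceeds $13-\zeta$. Each attempt succeeds with probability $\min\{1,C'\zeta\}$, and a failed attempt restores every live state.

After the successful attempt, $\langle w^\sigma,y_j\rangle=\sigma_j(1-\zeta)$. Call Play$(j,y_j)$ and then Move$(-\frac89\sigma_j^*(1-\zeta)y_j)$, which sets this coordinate to zero. The other coordinates are unchanged, and live states have norm below $3$ throughout.

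The expected duration of both phases is
$$O_\alpha\Big(mn+\frac{m^2}{C\sqrt n}\Big)=O_\alpha\Big(c_0T+\frac{c_0^2K_*^{5/2}}{C\sqrt T}\Big)=O_\alpha(c_0T)\le T/3 .$$
With probability at least $1/3$, there are $m/2$ good cells and the construction finishes by round $T$. ∎

## D PROOFS FOR SECTION 5.3

### D.1 Proof of Theorem 5.4, Part 1

Let $\eta_0=1/(1+\sup|\psi'|)$ and $G=\sup_{|z|\le2R}|\psi(z)|$. Extend $\psi$ from each of its pieces by constants, obtaining maps $\varphi_j$. For $\eta\le\eta_0$, each $\eta\varphi_j$ is nondecreasing and 1-Lipschitz.

Take as roots a grid of rates $\hat\eta\in I$ with mesh $1/((1+G)T^2)$. Branch as in Appendix A.2 with $r=1/T$, using the exact break points and the exact maps $\hat\eta\varphi_j$. Along the path with the true piece indices, Lemma 3.2 gives
$$|q_{t+1}-\hat q_{t+1}|\le|q_t-\hat q_t|+G|\eta-\hat\eta| .$$
For the nearest grid point, the error therefore stays below $1/T$. This is a cover with $N=O(T^2)$ and $bT=O(1)$. After dividing scores and predictions by $R$, Lemma 4.1, inequality (4) and Appendix B.3 give the result. ∎

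### D.2 Expansion Forces Linear Regret

**Proposition D.1.** *Let $\psi$ be regular and $\alpha\in(0,1)$. Let $z_0,z_1$ be points, other than break points, with*
$$\psi(z_0)<0<\psi(z_1),\qquad\alpha\psi(z_1)+(1-\alpha)\psi(z_0)=0 .$$
*Suppose that $\eta^\circ>0$ is an interior point of $I$, that both numbers $1-\eta^\circ\psi'(z_a)$ are positive, and that*
$$\alpha\log\big(1-\eta^\circ\psi'(z_1)\big)+(1-\alpha)\log\big(1-\eta^\circ\psi'(z_0)\big)>0 .\tag{5}$$
*Then the conclusion of Theorem 5.4(2) holds at level $\alpha$.*

The proof uses an information balance of the kind found in data-rate theorems (Nair & Evans, 2004). Expansion makes the scores reveal information about a hidden learning rate at a linear rate. This is possible only if the corresponding threshold stays uncertain.

*Proof.* **Step 1: Constants.** Shrink $I$ to a compact interval of positive rates around $\eta^\circ$. By continuity, we can do so and choose $\rho,\lambda_0,\lambda_1>0$ with these properties:

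- The zone $Z_a=[z_a-\rho,z_a+\rho]$ contains no break point and no zero of $\psi$.
- $1-\eta\psi'\ge\lambda_a$ on $Z_a$ for all $\eta\in I$.
- $\chi:=\alpha\log\lambda_1+(1-\alpha)\log\lambda_0>0$.

By the sign condition, $Z_1$ lies to the right of zero and $Z_0$ to the left.

Jensen's inequality and (5) give $\alpha\psi'(z_1)+(1-\alpha)\psi'(z_0)<0$. Hence there are $0<\omega<\xi<\rho/2$ such that, for $e=\pm1$,
$$e\big[\alpha\psi(y_1)+(1-\alpha)\psi(y_0)\big]\le0\quad\text{whenever }|y_a-z_a-e\xi|\le\omega\text{ for }a=0,1.\tag{6}$$
Let $G$ and $G_0>0$ be the maximum and minimum of $|\psi|$ on $Z_0\cup Z_1$. Put
$$\Gamma=\max_{z\in Z_0\cup Z_1}|z|+G\max I,\qquad\kappa=\frac{\min(\alpha,1-\alpha)}{2\Gamma}.$$
Two integers $M\ge2$ and $M_0$ will be chosen later. None of the constants above depends on them.

**Step 2: The process.** Draw $\eta^*$ uniformly from $I$. Let $q_t(\eta)$ be the tracker of $\eta\psi$ without projection, and write $q_t^*=q_t(\eta^*)$. Let $\mathcal F_t$ be generated by the coins and scores up to time $t$. Let $\bar q_t$ and $v_t$ be the conditional mean and variance of $q_t^*$ given $\mathcal F_{t-1}$.

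At round $t$, draw a coin $B_t$ and then a score $s_t$ according to
$$\mathbb P(B_t=1\mid\eta^*,\mathcal F_{t-1})=\alpha+\kappa(q_t^*-\bar q_t),\qquad s_t=q_t^*+z_{A_t}+e_t\xi+U_t .$$
Here $U_t$ is independent and uniform on $[-\omega,\omega]$. The sign $e_t$ is $+1$ if $s_{t-1}\ge0$ and $-1$ otherwise, with $s_0=0$.

For $t\le M_0$, the side $A_t$ is a fixed index $a$ with $\lambda_a>1$. Afterwards $A_t=B_t$, unless this would take the counter $E_t=\sum_{M_0<i\le t}(A_i-\alpha)$ outside $[-M,M]$. In that case $A_t=1-B_t$, which keeps the counter inside.

We have $|q_t^*-s_{t-1}|\le\Gamma$, so $|q_t^*-\bar q_t|\le2\Gamma$ and the coin is well defined. Also $\mathbb P(B_t=1\mid\mathcal F_{t-1})=\alpha$. Assumption 2.1 holds with $C=1/(2\omega)$.

**Step 3: The range is bounded.** If $q_t^*>\Gamma$, then $e_t=1$. Consider a stretch of consecutive such rounds after time $M_0$. Let $\psi_a^{\max}$ be the maximum of $\psi$ on $[z_a+\xi-\omega,z_a+\xi+\omega]$. By (6), the total increase of $q^*$ over the stretch is at most
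$$\eta^*(\psi_1^{\max}-\psi_0^{\max})\sum(A_t-\alpha)\le4M\Gamma .$$
The same argument applies below $-\Gamma$. Thus $|q_t^*|\le(M_0+4M+2)\Gamma$ for all $t$. With $R=(M_0+4M+3)\Gamma$, all scores lie in $[-R,R]$ and $q^*$ coincides with its projected version.

**Step 4: Regret is at least variance.** Let $t>M_0$. If $A_t\ne B_t$, then $E_{t-1}(A_t-B_t)\le-(M-1)$. Therefore
$$E_t^2\le E_{t-1}^2+2E_{t-1}(B_t-\alpha)-2(M-1)\mathbf 1\{A_t\ne B_t\}+1 .$$
Summing expectations shows that the expected number of rounds with $A_t\ne B_t$ is at most $M_0+T/M$.

As in Lemma C.1, fix the learner's randomness and clip its thresholds. Since $\ell(s_t-q_t^*)=(A_t-\alpha)(s_t-q_t^*)$,
$$\ell(s_t-p_t)-\ell(s_t-q_t^*)\ge(B_t-\alpha)(q_t^*-p_t)-\Gamma\,\mathbf 1\{A_t\ne B_t\}.$$
The first term on the right has conditional mean $\kappa v_t$. Hence
$$\mathbb E\,\mathrm{Reg}_T\ge\kappa\sum_t\mathbb Ev_t-\Gamma\,(M_0+T/M).\tag{7}$$

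**Step 5: The data identify $\eta^*$.** Call $\eta\in I$ *consistent* if $|s_t-q_t(\eta)-z_{A_t}-e_t\xi|\le\omega$ for all $t\le T$. The consistent set is determined by $\mathcal F_T$ and contains $\eta^*$.

For distinct consistent $\eta,\eta'$, put $D_t=(q_t(\eta)-q_t(\eta'))/(\eta-\eta')$. The mean value theorem gives
$$D_1=0,\qquad D_{t+1}=\Lambda_tD_t+\psi\big(s_t-q_t(\eta')\big),\qquad\Lambda_t\ge\lambda_{A_t}.$$
In the first $M_0$ rounds, $\Lambda_t\ge1$ and the added terms share one sign. So $|D_{M_0+1}|\ge M_0G_0$.

Let $P_t=\prod_{M_0<i\le t}\Lambda_i$ and $Q=\exp(M|\log(\lambda_1/\lambda_0)|)$. The bound on the counter gives $P_t\ge e^{\chi(t-M_0)}/Q$. Consequently
$$\frac{|D_{T+1}|}{P_T}\ge M_0G_0-\sum_{M_0<t\le T}\frac G{P_t}\ge M_0G_0-\frac{GQ}{e^\chi-1}\ge1,$$
once $M_0$ is large enough in terms of $M$.

Both $q_{T+1}(\eta)$ and $q_{T+1}(\eta')$ are within $\Gamma$ of $s_T$. So the consistent set has diameter at most $2\Gamma Qe^{-\chi(T-M_0)}$. Since $\eta^*$ is uniform on $I$, its mutual information with the data satisfies
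$$\mathsf I(\eta^*;\mathcal F_T)\ge\chi T-O(1),\tag{8}$$
where the constant may depend on $M$ and $M_0$.

**Step 6: Information requires variance.** Bounding relative entropy by the chi-squared divergence gives
$$\mathsf I(\eta^*;B_t\mid\mathcal F_{t-1})\le\frac{\kappa^2\,\mathbb Ev_t}{\alpha(1-\alpha)}.$$

Let $Y=q_t^*-\bar q_t$. Given $\mathcal F_{t-1}$ and $B_t$, the score is a known translate of $Y+U_t$. The information it adds is the conditional differential entropy of $Y+U_t$ minus $\log(2\omega)$. Bound this entropy by the cross-entropy against the density
$$y\mapsto\frac{\exp(-(|y|-\omega)_+/\theta)}{2\omega+2\theta},\qquad\theta=\tfrac12\sqrt{v_t}.$$
Integrating over $U_t$ gives $\mathbb E[(|Y+U_t|-\omega)_+\mid Y,\mathcal F_{t-1}]\le Y^2/(4\omega)$. Therefore
$$\mathsf I(\eta^*;s_t\mid\mathcal F_{t-1},B_t)\le\mathbb E\Big[\frac\theta\omega+\frac{v_t}{4\omega\theta}\Big]=\frac{\mathbb E\sqrt{v_t}}\omega ,$$
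where histories with $v_t=0$ contribute zero.

Since $\sqrt{v_t}\le2\Gamma$, round $t$ contributes at most $H\,\mathbb E\sqrt{v_t}$ in total, with $H=1/\omega+2\Gamma\kappa^2/(\alpha(1-\alpha))$. The chain rule and (8) give $\sum_t\mathbb E\sqrt{v_t}\ge\chi T/(2H)$ for large $T$. By Jensen's inequality,
$$\sum_t\mathbb Ev_t\ge\frac{\chi^2T}{4H^2}.$$
The constants $\kappa,\chi,H,\Gamma$ do not depend on $M$. Choose $M$ with $\Gamma/M\le\kappa\chi^2/(8H^2)$, and then choose $M_0$ as in Step 5. Inequality (7) now gives linear regret. ∎

### D.3 Proof of Theorem 5.4, Part 2

Suppose $\psi'(z)<0$ at a point $z$ other than a break point. The sign condition forces $\psi'\ge0$ at any zero of $\psi$ where it is differentiable, so $\psi(z)\ne0$. By symmetry assume $\psi(z)>0$, and set $z_1=z$.

On a left half-line, $\psi$ is negative and $C^1$. If $\psi'/\psi\le\psi'(z_1)/\psi(z_1)<0$ held throughout that half-line, $|\psi|$ would grow exponentially toward $-\infty$. This contradicts the bound on $\psi'$. So there is $z_0$ with
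$$\psi(z_0)<0,\qquad\frac{\psi'(z_0)}{\psi(z_0)}>\frac{\psi'(z_1)}{\psi(z_1)}.$$
Choose $\alpha\in(0,1)$ such that $\alpha\psi(z_1)+(1-\alpha)\psi(z_0)=0$. Then
$$\alpha\psi'(z_1)+(1-\alpha)\psi'(z_0)=\alpha\psi(z_1)\Big[\frac{\psi'(z_1)}{\psi(z_1)}-\frac{\psi'(z_0)}{\psi(z_0)}\Big]<0 .$$
A first-order expansion shows that (5) holds for all sufficiently small $\eta^\circ>0$. Proposition D.1 applies. ∎

### D.4 Proof of Corollary 5.5

The $\varepsilon$-HQ gradient vanishes on $(-\varepsilon,\varepsilon)$. For $u>0$ it satisfies
$$\psi(\varepsilon+u)=\tau(1-\alpha)+b_1(u),\qquad\psi(-\varepsilon-u)=-\tau\alpha-b_0(u),$$
where $b_a(u)=c_au/(1+c_a'u^2)^2$ with constants $c_a,c_a'>0$ (Anonymous, 2026, Eqs. (20)–(22)). This map is regular.

Each $b_a$ is positive, tends to zero, and has negative derivative for large $u$. We can therefore choose large $u_0,u_1$ with $\alpha b_1(u_1)=(1-\alpha)b_0(u_0)$. The points $z_1=\varepsilon+u_1$ and $z_0=-\varepsilon-u_0$ satisfy the balance condition of Proposition D.1, and $\psi'$ is negative at both. Hence (5) holds for every $\eta^\circ>0$. ∎
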